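\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Duality attainment for the generalized moment problem and its relaxations by a least norm argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\LT}{LT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Ip}{I(\mathbf{p})}
\newcommand{\di}{\,\mathrm{d}}

\begin{document}
\maketitle

\begin{abstract}
The generalized moment problem (GMP) asks for a measure of least cost among those with finitely many prescribed moments. Halaseh, Magron, and Skomra proved that its dual, and every sum-of-squares strengthening of its dual, has an optimal solution when the prescribed moments lie in the relative interior of the moment cone. Their theorem covers compact semialgebraic sets with nonempty interior, and compact real varieties given by a Gr\"obner basis of a real radical ideal. We give a short proof of the full theorem, with one argument for both cases. Integrating a certificate against a feasible measure of full support turns the sum-of-squares program into the search for a point of least norm in a nonempty closed subset of a Euclidean space. The proof needs no duality theorem, closedness theorem for quadratic modules, entropy method, or basis of a quotient ring. We also obtain short proofs of strict feasibility and of attainment over products of spheres.
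\end{abstract}

\section{Introduction, notation, and problem statement}

Let $X\subset\R^n$ be compact, and write $\mathcal{M}_+(X)$ for the cone of finite nonnegative Borel measures on $X$. The data of a generalized moment problem (GMP) are a cost $f\in\R[x]=\R[x_1,\dots,x_n]$, a polynomial map $h=(h_1,\dots,h_m)$, and a vector $b\in\R^m$. The problem is
\begin{equation}\label{eq:primal}\tag{GMP-P}
\inf_{\mu}\Big\{\int_X f\di\mu \;:\; \int_X h\di\mu=b,\ \mu\in\mathcal{M}_+(X)\Big\},
\end{equation}
and its dual is
\begin{equation}\label{eq:dual}\tag{GMP-D}
\sup_{\lambda}\big\{\lambda^Tb \;:\; f-\lambda^Th\ge 0\text{ on }X,\ \lambda\in\R^m\big\}.
\end{equation}
Throughout, $h_1\equiv 1$ and $b_1>0$. The moment/sum-of-squares hierarchy \cite{Las01,Las08} approximates \eqref{eq:dual} by semidefinite programs, in which nonnegativity must be witnessed by a sum-of-squares (SOS) certificate of bounded degree. The question of \emph{duality attainment} is whether these suprema are maxima. The answer depends on the position of $b$ in the moment cone
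\[
K:=\Big\{\int_X h\di\mu \;:\; \mu\in\mathcal{M}_+(X)\Big\}\subset\R^m .
\]
We write $\relint(K)$ for the interior of $K$ in its affine hull, and $|\cdot|$ for the Euclidean norm of a vector.

\subsection{Contributions}

We give simpler proofs of the two main results of Halaseh, Magron, and Skomra \cite{HMS26}. The first concerns the infinite dimensional problem.

\begin{theorem}[{\cite[Theorem 1.1]{HMS26}}]\label{th:gmp}
If $h_1\equiv1$, $b_1>0$, and $b\in\relint(K)$, then \eqref{eq:dual} has an optimal solution.
\end{theorem}

The second, which is our main subject, concerns the hierarchy and requires a description of $X$. For $\p=\{p_1,\dots,p_s\}\subset\R[x]$, let $\Ip$ be the ideal generated by $\p$, and let $V_\R(\Ip)$ be its real zero set.

\begin{assumption}\label{as:X}
Let $g_1=R-|x|^2$ with $R>0$. One of the following holds.
\begin{enumerate}[(i)]
\item We have $X=V_\R(\Ip)$ and $\g=\{g_1\}$, with $g_1>0$ on $X$. The ideal $\Ip$ is real radical, and $\p$ is a Gr\"obner basis of it for the graded lexicographic order.
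\item We have $\p=\{0\}$ and $\g=\{g_1,\dots,g_\ell\}\subset\R[x]$, and the set $X=\{x\in\R^n: g_1(x),\dots,g_\ell(x)\ge0\}$ has nonempty interior.
\end{enumerate}
\end{assumption}

This collects the conditions on $X$ in \cite[Assumption 1.2 and Theorem 1.3]{HMS26}. The algebraic terms are recalled in Section \ref{sec:assumptions}. In case (i) we set $\ell=1$.

Let $\R[x]_d$ be the space of polynomials of degree at most $d$, and let $\Sigma[x]_{2d}$ be the set of sums of squares of elements of $\R[x]_d$. Put $g_0=1$ and $t_q=\lceil(\deg q)/2\rceil$ for $q\in\R[x]$, with the convention $\deg 0=0$. Let $t_{\min}$ be the largest $t_q$ as $q$ ranges over $f$, the $h_i$, the $g_j$, and the $p_l$. For $t\ge t_{\min}$ and $d\geq 0$, define the truncated quadratic module and the truncated ideal by
\begin{align*}
\QM_{2t}(\g)&:=\Big\{\sum_{j=0}^{\ell}\sigma_jg_j \;:\; \sigma_j\in\Sigma[x]_{2(t-t_{g_j})}\Big\},\\
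\langle\p\rangle_{d}&:=\Big\{\sum_{l=1}^s k_lp_l \;:\; k_l\in\R[x],\ \deg(k_lp_l)\le d\Big\}.
\end{align*}
The SOS strengthening of \eqref{eq:dual} of order $t$ is
\begin{equation}\label{eq:sos}\tag{GMP-D-str}
\sup_{\lambda}\big\{\lambda^Tb \;:\; f-\lambda^Th\in\QM_{2t}(\g)+\langle\p\rangle_{2t},\ \lambda\in\R^m\big\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1.3]{HMS26}}]\label{th:sos}
Let Assumption \ref{as:X} hold. If $h_1\equiv1$, $b_1>0$, and $b\in\relint(K)$, then \eqref{eq:sos} has an optimal solution for every $t\ge t_{\min}$.
\end{theorem}

\paragraph{Idea of the proof}
As an identity of functions on $X$, an SOS certificate reads $f-\lambda^Th=|\phi|^2$, where $\phi$ ranges over a finite dimensional space of vector valued functions. Integration against a feasible measure $\nu$ gives
\[
\lambda^Tb=\int_X f\di\nu-\int_X|\phi|^2\di\nu .
\]
The relative interior assumption lets us choose $\nu$ with full support, and the last integral is then a squared norm. The admissible maps $\phi$ form a closed set, and a point of this set nearest to the origin is an optimal certificate.

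Beyond linear algebra and elementary analysis, the only result we quote is the Real Nullstellensatz. As in both proofs in \cite{HMS26}, it serves only to translate the hypothesis ``real radical'' in case (i).

\subsection{Related works and methodology}

Attainment in \eqref{eq:dual} under an interiority condition is classical; see Isii \cite{Isi62}, Shapiro \cite{Sha01}, and Nie \cite[Proposition 3.6]{Nie14}. For polynomial optimization, where $m=1$, results of the type of Theorem \ref{th:sos} are due to Marshall \cite{Mar03} and to Baldi and Mourrain \cite{BM25}. For general $m$, the only earlier proofs we know are the two in \cite{HMS26}. We compare our argument with each, and indicate where its ingredients come from.

\paragraph{Closedness of quadratic modules}
The first proof \cite[Section 4]{HMS26} has two compactness steps. One bounds the nearly optimal multipliers $\lambda$ after projecting them onto the span of $K$. It uses Tchakaloff's theorem, together with Tacchi's results \cite{Tac22} on bounded pseudo-moments and the absence of a duality gap. The other shows that $\QM_{2t}(\g)+\langle\p\rangle_{2t}$ is closed, by normalizing a divergent sequence of Gram matrices written in a basis of a truncated quotient ring.

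We need neither step. Our parametrization of certificates by a fixed number of squared polynomials comes from the classical closedness proofs \cite[Proposition 2.6]{PS01}, \cite[Lemma 4.1.4]{Mar08}. The simplification lies in measuring these polynomials with a \emph{feasible} measure. The squared norm is then the objective itself, up to sign and a constant, and $\lambda$ drops out of the problem.

\paragraph{Truncated moment problems and strict feasibility}
The second proof \cite[Section 5]{HMS26} builds a feasible measure of full support from I-projections \cite{Csi75} and convex cores \cite{CM01}, and then applies strong duality for semidefinite programs. We obtain such a measure in Lemma \ref{le:measure} by subtracting a small moment vector from $b$ and adding the corresponding measure back. This device is known: di Dio and Schm\"udgen \cite[Theorem 15]{dDS18} use it to prescribe an atom of a representing measure. Their Lemma 7 also contains the coercivity behind our proof of Theorem \ref{th:gmp}. The entropy method yields in addition a density of exponential form \cite[Theorem 5.8]{HMS26}, which attainment does not require and which we do not reprove.

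\paragraph{Algebraic reduction}
In case (i), both proofs in \cite{HMS26} pass to coordinates on a quotient ring, and the second sets up a reduced pair of semidefinite programs \cite[Appendix A]{HMS26}. We work with functions on $X$, so no such reduction is needed. Cifuentes and Parrilo \cite{CP17} take a similar view of certificates for computational purposes.

\paragraph{Ball constraints}
Josz and Henrion \cite{JH16} showed that a ball constraint rules out a duality gap in polynomial optimization, and Tacchi \cite{Tac22} treated the GMP. We use the ball only to find one feasible point of \eqref{eq:sos}. The telescoping identity involved is standard, and appears for instance in the work of Henrion, Ibrahim, and Magron \cite[Theorem 3.7]{HIM26}. Their attainment result \cite[Theorem 5.1]{HIM26} concerns the pseudo-moment program, whereas Theorem \ref{th:sos} concerns the SOS program.

\subsection{Paper guide}

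Section \ref{sec:assumptions} draws three elementary lemmas from the assumptions. Sections \ref{sec:gmp} and \ref{sec:sos} prove Theorems \ref{th:gmp} and \ref{th:sos}, independently of each other. Section \ref{sec:apps} contains two applications, which are not used in these proofs, and Section \ref{sec:conclusion} concludes.

\section{Role of the assumptions}\label{sec:assumptions}

The three lemmas of this section are known. We prove them so that the whole argument can be checked here.

\paragraph{Real radical and Gr\"obner basis assumptions}
An ideal $I\subset\R[x]$ is \emph{real radical} if $q^{2a}+\sigma\in I$, with $a\ge1$ and $\sigma$ a sum of squares, implies $q\in I$. The Real Nullstellensatz \cite[Section 4.1]{BCR98} states that such an ideal contains every polynomial vanishing on $V_\R(I)$. Let $\LT(q)$ be the leading term of $q$ in the graded lexicographic order, so that $\deg\LT(q)=\deg q$. The set $\p$ is a \emph{Gr\"obner basis} of $\Ip$ if, for every nonzero $q\in\Ip$, some $\LT(p_l)$ divides $\LT(q)$.

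\begin{lemma}\label{le:vanish}
Under Assumption \ref{as:X}, every $q\in\R[x]_d$ that vanishes on $X$ belongs to $\langle\p\rangle_d$.
\end{lemma}
\begin{proof}
In case (ii), $q$ vanishes on a nonempty open set, so $q=0$. In case (i), the Real Nullstellensatz gives $q\in\Ip$. If $q\neq0$, choose $l$ and a term $k$ with $\LT(kp_l)=\LT(q)$. Then $\deg(kp_l)=\deg q\le d$, and $q-kp_l\in\Ip$ is zero or has a smaller leading monomial than $q$. Induction on the leading monomial finishes the proof.
\end{proof}

\paragraph{Ball constraint}
The polynomial $g_1=R-|x|^2$ makes \eqref{eq:sos} feasible.

\begin{lemma}\label{le:ball}
For every $t\ge t_{\min}$, there is $c\in\R$ with $f+c\in\QM_{2t}(\g)$.
\end{lemma}
\begin{proof}
Let $u$ be a monomial of degree $k\le t$. By the multinomial theorem, $|x|^{2k}-u^2$ is a sum of squares. Hence
\[
R^k-u^2=\big(|x|^{2k}-u^2\big)+g_1\sum_{i=0}^{k-1}R^{k-1-i}|x|^{2i}\in\QM_{2t}(\g).
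\]
For monomials $u,v$ of degree at most $t$, it follows that
\[
R^{\deg u}+R^{\deg v}\pm2uv=(u\pm v)^2+(R^{\deg u}-u^2)+(R^{\deg v}-v^2)\in\QM_{2t}(\g).
\]
Since $\deg f\le2t$, the polynomial $f$ is a nonnegative linear combination of such terms $\pm2uv$.
\end{proof}

\paragraph{Relative interior assumption}
This assumption is used only in the next lemma, whose conclusion is that of \cite[Corollary 5.9]{HMS26}. The auxiliary measure $\mu$ is the usual one, which also appears in \cite[Lemma 5.6]{HMS26}.

\begin{lemma}\label{le:measure}
If $b_1>0$ and $b\in\relint(K)$, then there is $\nu\in\mathcal{M}_+(X)$ such that $\int_Xh\di\nu=b$, and $\int_X\psi\di\nu>0$ for every nonzero continuous function $\psi\colon X\to[0,\infty)$.
\end{lemma}
\begin{proof}
The set $X$ is nonempty because $0\ne b\in K$. Take a dense sequence $(x^{(k)})_{k\ge1}$ in $X$, and put $\mu=\sum_k2^{-k}\delta_{x^{(k)}}$ and $a=\int_Xh\di\mu\in K$. As $0\in K$, the affine hull of $K$ is its linear span, so $b-\varepsilon a\in K$ for some $\varepsilon>0$. Write $b-\varepsilon a=\int_Xh\di\mu'$ with $\mu'\in\mathcal{M}_+(X)$. Then $\nu=\mu'+\varepsilon\mu$ has moment vector $b$ and an atom at every $x^{(k)}$. Each $\psi$ as in the statement is positive at one of these points.
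\end{proof}

From now on we fix such a measure $\nu$. For every $\lambda\in\R^m$, it satisfies
\begin{equation}\label{eq:objective}
\lambda^Tb=\int_Xf\di\nu-\int_X(f-\lambda^Th)\di\nu .
\end{equation}
We write $H$ for the space of functions on $X$ spanned by $h_1,\dots,h_m$. Both proofs below end with the same fact: a nonempty closed subset of a finite dimensional normed space has a point of least norm, because closed balls are compact.

\section{Duality attainment of the GMP}\label{sec:gmp}

\begin{theorem*}[Theorem \ref{th:gmp}, restated]
If $h_1\equiv1$, $b_1>0$, and $b\in\relint(K)$, then \eqref{eq:dual} has an optimal solution.
\end{theorem*}
\begin{proof}
By Lemma \ref{le:measure}, $\psi\mapsto\int_X|\psi|\di\nu$ is a norm on the finite dimensional space $\R f+H$ of functions on $X$. The subset $\{\psi\in f+H:\psi\ge0\}$ is closed, and it contains $f-\min_Xf$ since $h_1\equiv1$. It therefore has an element $f-\lambda^Th$ of least norm. By \eqref{eq:objective}, this $\lambda$ is optimal.
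\end{proof}

\section{Duality attainment of relaxations: least norm certificates}\label{sec:sos}

For the SOS program, we apply the same argument to a vector valued square root of $f-\lambda^Th$.

\begin{theorem*}[Theorem \ref{th:sos}, restated]
Let Assumption \ref{as:X} hold. If $h_1\equiv1$, $b_1>0$, and $b\in\relint(K)$, then \eqref{eq:sos} has an optimal solution for every $t\ge t_{\min}$.
\end{theorem*}
\begin{proof}
For $j=0,\dots,\ell$, let $v_j$ be the column vector of all monomials of degree at most $t-t_{g_j}$. The elements of $\Sigma[x]_{2(t-t_{g_j})}$ are exactly the polynomials $|Bv_j|^2$ with $B$ a real square matrix, since $\sum_k(c_k^Tv_j)^2=|Bv_j|^2$ for $B=(\sum_kc_kc_k^T)^{1/2}$. Let $E$ be the set of maps on $X$ of the form
\[
\phi=\big(\sqrt{g_0}\,B_0v_0,\ \dots,\ \sqrt{g_\ell}\,B_\ell v_\ell\big),
\]
where $B_0,\dots,B_\ell$ are arbitrary real square matrices of the appropriate sizes. Each $g_j$ is nonnegative on $X$, and $\phi$ depends linearly on $(B_0,\dots,B_\ell)$. Thus $E$ is a finite dimensional vector space of continuous maps on $X$. By Lemma \ref{le:measure},
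\[
\|\phi\|_\nu:=\Big(\int_X|\phi|^2\di\nu\Big)^{1/2}
\]
is a norm on $E$.

The functions $|\phi|^2=\sum_jg_j|B_jv_j|^2$ are exactly the restrictions to $X$ of the elements of $\QM_{2t}(\g)\subset\R[x]_{2t}$. By Lemma \ref{le:vanish}, and because the $p_l$ vanish on $X$, two polynomials in $\R[x]_{2t}$ agree on $X$ if and only if their difference lies in $\langle\p\rangle_{2t}$. As $f-\lambda^Th\in\R[x]_{2t}$, a vector $\lambda$ is therefore feasible for \eqref{eq:sos} if and only if
\begin{equation}\label{eq:certificate}
f-\lambda^Th=|\phi|^2\quad\text{on }X
\end{equation}
for some $\phi\in E$. Whenever \eqref{eq:certificate} holds, \eqref{eq:objective} becomes
\begin{equation}\label{eq:norm}
\lambda^Tb=\int_Xf\di\nu-\|\phi\|_\nu^2 .
\end{equation}

The maps $\phi$ that satisfy \eqref{eq:certificate} for some $\lambda$ form the set
\[
F:=\{\phi\in E \;:\; f-|\phi|^2\in H\}.
\]
This set is nonempty, because $\lambda=(-c,0,\dots,0)$ is feasible by Lemma \ref{le:ball} and $h_1\equiv1$. It is closed, because $\phi\mapsto f-|\phi|^2$ is a polynomial map from $E$ to the finite dimensional space $\{q|_X:q\in\R[x]_{2t}\}$, of which $H$ is a linear subspace. Choose $\phi^*\in F$ of least norm, and choose $\lambda^*$ such that the pair $(\lambda^*,\phi^*)$ satisfies \eqref{eq:certificate}. Then $\lambda^*$ is feasible, and by \eqref{eq:norm} it is optimal.
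\end{proof}

\begin{remark}\label{rk:general}
The proof uses less than Assumption \ref{as:X}. It applies unchanged, at a given order $t\ge t_{\min}$, to any set
\[
X=\{x\in\R^n: p_1(x)=\dots=p_s(x)=0,\ g_1(x),\dots,g_\ell(x)\ge0\},\qquad g_1=R-|x|^2,
\]
for which the conclusion of Lemma \ref{le:vanish} holds with $d=2t$. In particular, equations may be combined with nonredundant inequalities, and a polynomial $g_j$ may vanish on part or all of $X$.
\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Strict feasibility}

The moment relaxation dual to \eqref{eq:sos} minimizes $L(f)$ over linear functionals $L$ on $\R[x]_{2t}$. The constraints are that $L(h_i)=b_i$ for all $i$, that $L$ vanishes on $\langle\p\rangle_{2t}$, and that the quadratic forms
\[
M_j(u):=L(g_ju^2),\qquad u\in\R[x]_{t-t_{g_j}},\quad j=0,\dots,\ell,
\]
are positive semidefinite. The matrices of these forms are the pseudo-moment and localizing matrices. The strict feasibility shown in \cite[Section 5.2 and Appendix A.2]{HMS26} follows by the computation made there, with the measure of Lemma \ref{le:measure} in place of the exponential density.

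\begin{corollary}
Under the hypotheses of Theorem \ref{th:sos}, the functional $L(q)=\int_Xq\di\nu$ is feasible for the moment relaxation at every order $t\ge t_{\min}$. In case (i), each $M_j$ induces a positive definite form on $\R[x]_{t-t_{g_j}}/\langle\p\rangle_{t-t_{g_j}}$. In case (ii), $M_j$ is positive definite whenever $g_j$ is not the zero polynomial.
\end{corollary}
\begin{proof}
Feasibility holds because $\nu$ is a measure on $X$ with moment vector $b$. By Lemma \ref{le:measure}, $M_j(u)=0$ if and only if $g_ju^2$ vanishes on $X$. In case (i), $g_j>0$ on $X$, so by Lemma \ref{le:vanish} this is equivalent to $u\in\langle\p\rangle_{t-t_{g_j}}$. In case (ii), it means that $g_ju^2$ is the zero polynomial.
\end{proof}

\subsection{Product of spheres}

Split the variables into blocks $x=(x_1,\dots,x_s)$ with $x_l\in\R^{n_l}$ and $n_l\ge2$, and put $p_l=1-|x_l|^2$. Then $X=V_\R(\Ip)$ is a product of spheres. This case underlies the applications in \cite[Section 6]{HMS26} to rank one tensor approximation and quantum information. By Remark \ref{rk:general}, it can be treated without the Real Nullstellensatz.

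\begin{corollary}[{\cite[Corollary 6.1]{HMS26}}]
Let $X$ be a product of spheres, described by $\p$ as above and no inequalities. If $h_1\equiv1$, $b_1>0$, and $b\in\relint(K)$, then \eqref{eq:sos} has an optimal solution for every $t\ge t_{\min}$.
\end{corollary}
\begin{proof}
Adding the ball constraint $g_1=s-|x|^2=\sum_lp_l$ changes neither $X$ nor \eqref{eq:sos}, since $\sigma g_1\in\langle\p\rangle_{2t}$ for all $\sigma\in\Sigma[x]_{2t-2}$. By Remark \ref{rk:general}, it remains to show that every $q\in\R[x]_{2t}$ vanishing on $X$ lies in $\langle\p\rangle_{2t}$.

Write $x_l=(y_l,w_l)\in\R\times\R^{n_l-1}$. In $q$, repeatedly replace a factor $y_l^2$ of a monomial by $1-|w_l|^2$. Each step changes $q$ by an element of $\langle\p\rangle_{2t}$. We arrive at a polynomial $r(y,w)$ that vanishes on $X$ and has degree at most one in each $y_l$. Fix $w$ with $|w_l|<1$ for all $l$. Then $r(\cdot,w)$ vanishes on the grid $\prod_l\{\pm\sqrt{1-|w_l|^2}\}$, which has two distinct values in each coordinate, so $r(\cdot,w)=0$. Thus $r$ vanishes on a nonempty open set. Hence $r=0$ and $q\in\langle\p\rangle_{2t}$.
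\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

Once a feasible measure of full support is fixed, the dual of the GMP is a least norm problem in a finite dimensional subspace of $L^1$. Each SOS strengthening is a least norm problem in a finite dimensional subspace of $L^2$. In the second case, each hypothesis has one task: the relative interior assumption provides the norm, the ball constraint provides a feasible point, and the remaining conditions on $X$ turn an identity of functions into a polynomial certificate of the right degree.

The set $F$ is in general not convex, so the argument proves existence without giving an algorithm. It may also be useful for the extensions proposed in \cite[Section 7]{HMS26}, namely problems with several measures and sets defined by polynomial matrix inequalities. We have not treated these here.

\end{document}
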